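# Correcting Trimming Bias Without Smoothness: Inverse Probability Weighting with a Generic Single Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse probability weighting converges slowly when the weights have a heavy tail at zero, and the usual corrections for trimming bias require a smooth outcome regression. We show that, with enough covariates, the smoothness needed is automatic for most single-index weights. Consider $d$ Gaussian covariates, known weights with a monotone link and tail index below two, and an outcome restricted only by a bounded conditional second moment. For every outcome law, the worst-case rate can be improved by a power of $n$ unless the index is close to one of $n$ exceptional directions. This holds even if half of the population is never treated. For risk averaged over directions, we prove that a polynomial improvement is possible if and only if $d\gtrsim\log n$, the rate $n^{-1/2+o(1)}$ if and only if $d/\log n\to\infty$, and the rate $n^{-1/2}$ if and only if $d$ grows at least polynomially. For $d=n^a$ with $1/a$ not an integer, we find the exact minimax constant, which is finite although the semiparametric variance bound is not. We also give upper bounds for non-Gaussian covariates under random perturbation of the coefficients, and confidence intervals that allow weights estimated from a separate sample.

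## 1 Introduction

Small probability weights are the main obstacle to estimating a population mean by inverse probability weighting (IPW). Units that are rarely treated inflate the variance if they are kept, and cause bias if they are dropped. Suppose the weight $e(X)=\mathbb P[D=1|X]$ satisfies $\mathbb P[e(X)\le x]\approx x^{\gamma_0-1}$ with $\gamma_0<2$. Then the variance bound is infinite (Khan and Tamer 2010), and balancing bias against variance gives mean squared error of about $n^{-2(\gamma_0-1)/\gamma_0}$. Ma and Wang (2020) derive the limit laws in this regime. They also obtain faster rates by regressing the outcome on a polynomial in the weight to estimate the trimming bias. Their correction assumes that this regression is smooth near zero, where there are hardly any data to check it. It excludes fixed trimming thresholds, and they caution against using it when a region contains no treated units.

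In this paper, we ask how often the smoothness can fail. The regression in question is a one-dimensional projection of a function of $d$ covariates. To defeat the correction, that function must be rough in precisely the direction that drives treatment, and one function can be rough in only a few well-separated directions. We use this fact to study

$$
\hat\theta_n(g)=\frac1n\sum_{i=1}^n\frac{D_iY_i}{e(X_i)}\,g(T_i),\qquad e(X_i)=\Lambda(T_i),\quad T_i=u'X_i, \tag{1}
$$

where $u$ is a unit vector. Trimming corresponds to an indicator function $g$, and bias correction to a signed $g$. Our main results take $X$ Gaussian, the weights known, and $\mathbb E[Y^2|X]\le1$. Nothing else is assumed about the outcome.

First, the worst case is confined to a short list of directions. Fix any $\rho<1$. For every outcome law there are at most $n$ directions such that, if $u$ has absolute correlation at most $\rho$ with each of them, (1) beats the worst-case rate by a power of $n$. The estimator does not use the list, and its rate exponent approaches the parametric one as $\rho\to0$. The result covers the deterministic rule $D=\mathbf 1\{u'X\ge0\}$.

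Second, we determine how many covariates are needed. Let $R_n$ be the minimax mean squared error when the outcome law is least favorable and the risk is averaged over $u$. For $\gamma_0<2$ and large $n$,

$$
\frac{c\,e^{cK_n}}{n}\le R_n\le\frac{C\,e^{CK_n}}{n},\qquad K_n=\frac{\log n}{\log(2+d/\log n)}. \tag{2}
$$

If $d=o(\log n)$, the exponent of optimally trimmed IPW cannot be improved at all.

Third, a finite efficiency bound appears. If $d=n^a$ and $1/a$ is not an integer, then $nR_n$ converges to the variance one would obtain if the outcome regression were known to be a polynomial of degree $\lfloor1/a\rfloor$ in the index.

These are guarantees for most directions. No such guarantee can hold for all of them, and whether a given direction is exceptional cannot in general be tested. They do not, however, require confounding to be weak. When $d\gtrsim\log n$, the polynomial improvement survives if an adversary who knows the outcome law chooses the direction, which is then randomly perturbed by an arbitrarily small fixed amount.

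This paper relates to the literature on limited overlap. Sasaki and Ura (2022) correct trimming bias under smoothness. Armstrong and Kolesár (2021) and Mou et al. (2023) derive optimal procedures for regression functions in a specified class, and Dorn (2025) studies thresholded doubly robust estimators under conditions on nuisance accuracy. Recent work on extrapolation includes Orihara, Komukai and Li (2026) and the preprint *Extrapolation beyond overlap* (arXiv:2612.45279). Here the regression is any bounded measurable function and is never estimated. D'Amour et al. (2021) show that strict overlap becomes restrictive in high dimensions. We find that high dimension also makes overlap less necessary.

Several ideas come from other fields. Our first lemma is the correlation bound for hidden-direction distributions of Diakonikolas, Kane and Stewart (2017), combined with the counting argument used for statistical query lower bounds (Szörényi 2009). We use it to construct estimators instead of proving hardness. Related regularity of typical projections and sections appears in Hall and Li (1993) and Klartag and Regev (2011). Perturbing a worst case is the smoothed analysis of Spielman and Teng (2004), and Janzing and Schölkopf (2018) use generic orientation of coefficients in causal models. Eckles et al. (2025) obtain identification from known exogenous noise in a running variable, whereas our index is a deterministic function of covariates that may all affect the outcome. The steps in our efficiency bound resemble those found for kernel regression by Ghorbani et al. (2021).

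Section 2 gives the assumptions, rates and lower bounds. Section 3 describes the bias correction and the confidence intervals. Section 4 works through an example, and Section 5 concludes. All proofs are in the Supplementary Material that follows the references.

## 2 Large-Sample Properties

Let $(Y_i,D_i,X_i)$, $i=1,\dots,n$, be i.i.d., with $n\ge2$. The potential outcome $Y$ is independent of $D$ given $X$ and is observed only when $D=1$. The target is $\theta_0=\mathbb E[\mu(X)]$, where $\mu(X)=\mathbb E[Y|X]$. The dimension $d\ge2$ may depend on $n$.

Throughout, $\xi$ is standard normal with density $\phi$, and $\|f\|_m=(\mathbb E|f(\xi)|^m)^{1/m}$, with $\|f\|=\|f\|_2$. We write $H_k$ for the orthonormal Hermite polynomials, $\hat f_k=\mathbb E[f(\xi)H_k(\xi)]$, and

$$
Q_\rho(f)=\sum_{k\ge0}\rho^k\hat f_k^2 .
$$

### 2.1 Tail Behavior and Generic Directions

**Assumption 1. (Covariates and Outcome)** $X\sim N(0,I_d)$ and $\mathbb E[Y^2|X]\le1$.

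Let $\mathcal P$ be the class of all such conditional laws of $Y$ given $X$. Other nonsingular covariance matrices reduce to this case by a linear transformation, after which $u'v$ is the correlation between two indices.

**Assumption 2. (Probability Weights)** $e(X)=\Lambda(u'X)$ for a unit vector $u$ and a fixed nondecreasing $\Lambda:\mathbb R\to[0,1]$ with $b=\Lambda(0)>0$.

**Assumption 3. (Tail Index)** For some $\gamma_0\in[1,2)$,

$$
\lim_{t\to-\infty}\frac{t^2}{2\log(1/\Lambda(t))}=\gamma_0-1,
$$

where the ratio is read as zero if $\Lambda(t)=0$.

For $\gamma_0>1$ this gives $\mathbb P[e(X)\le x]=x^{\gamma_0-1+o(1)}$, so $\gamma_0$ is the tail index of Ma and Wang. A Probit link with slope $s>1$ has $\gamma_0=1+s^{-2}$. The case $\gamma_0=1$ includes links that vanish on a half-line. In (1) we always take $g=0$ where $\Lambda=0$, and set $0/0=0$.

Fix $\rho\in(0,1)$. Call a law $\nu$ on the unit sphere *$(\rho,M)$-spread* if $\nu\{u:|u'v|>\rho\}\le1/M$ for every $v$ in its support. The uniform law $\nu_0$ satisfies

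$$
\nu_0\{u:|u'v|>\rho\}\le(1-\rho^2)^{(d-1)/2}. \tag{3}
$$

The bias of (1) is $\mathsf B_{g-1}(u)$, where $\mathsf B_r(u)=\mathbb E[r(u'X)\mu(X)]$.

**Lemma 1. (Automatic Smoothness)** *Let Assumption 1 hold, let $\|r\|<\infty$, and let $M\ge1$ be an integer.*

*(i) If $\nu$ is $(\rho,M)$-spread, then $\int\mathsf B_r^2\,d\nu\le Q_\rho(r)+\|r\|^2/M$.*

*(ii) There is a set $U$ of fewer than $M$ unit vectors such that $\mathsf B_r(u)^2\le Q_\rho(r)+\|r\|^2/M$ whenever $|u'v|\le\rho$ for all $v\in U$.*

To see the connection with smoothness, take $r=H_k$. The $k$th Hermite coefficient of $t\mapsto\mathbb E[Y|u'X=t]$ then has mean square at most $\rho^k+1/M$. Down to the level $1/M$, the coefficients decay like those of an entire function.

We say that an estimator has *$\rho$-generic risk at most $\varepsilon$* if both of the following hold for every $P\in\mathcal P$:

- **(a)** There is a set $U_P$ of at most $n$ unit vectors such that $\mathbb E_{P,u}(\hat\theta-\theta_0)^2\le\varepsilon$ whenever $|u'v|\le\rho$ for all $v\in U_P$.
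- **(b)** $\int\mathbb E_{P,u}(\hat\theta-\theta_0)^2\,\nu(du)\le\varepsilon$ for every $(\rho,n)$-spread $\nu$.

Property (a) involves no distribution on $u$. By (3), it excludes at most a fraction $n(1-\rho^2)^{(d-1)/2}$ of all directions.

### 2.2 Convergence Rates

**Lemma 2. (Bias and Variance)** *Let Assumptions 1 and 2 hold, and write $g-1=r_1+r_2$. Then $\hat\theta_n(g)$ has $\rho$-generic risk at most*

$$
\frac1n\,\mathbb E\frac{g(\xi)^2}{\Lambda(\xi)}+2\|r_1\|_1^2+2Q_\rho(r_2)+\frac{2\|r_2\|^2}{n}.
$$

With $r_2=0$ this is the usual trade-off for trimming. The additional freedom is that $r_2$ can be large, provided it oscillates.

**Theorem 1. (Generic Rates)** *Let Assumptions 1 and 2 hold, and let $\rho\in(0,1)$.*

*(i) There is a function $g$, depending only on $(n,\rho)$ and vanishing on $(-\infty,0)$, such that $\hat\theta_n(g)$ has $\rho$-generic risk at most*

$$
\frac{C_0}{b}\,n^{-1+C_0/\log(1/\rho)},
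$$

*where $C_0$ is a universal constant.*

*(ii) If Assumption 3 also holds, there is a function $g$, depending only on $(n,\rho,\Lambda)$, such that $\hat\theta_n(g)$ has $\rho$-generic risk at most*

$$
C\,n^{-2(\gamma_0-1)/\gamma_0-c},
$$

*where $c,C>0$ depend only on $(\rho,\Lambda)$.*

The estimator in (i) discards every unit with a negative index, so it uses fixed trimming. Part (ii) matters when $\rho$ is close to one. For $\gamma_0>1$, its estimator is a signed average of $O(\log n)$ ordinary trimmed IPW estimators with different thresholds.

**Remark 1. (Perturbing the Worst Case)** Suppose $d\ge\delta\log n$ and $\nu$ has density at most $L^d$ with respect to $\nu_0$. By (3), $\nu$ is $(\rho,n)$-spread when $1-\rho^2=L^{-4}e^{-4/\delta}$. The uniform law on a spherical cap of radius $\eta\le1$ qualifies, with $L=3/\eta$. The center of the cap may depend on $P$ and need not be known. ∥

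### 2.3 Minimax Risk and Efficiency Bound

Define

$$
R_n=\inf_{\hat\theta}\ \sup_{P\in\mathcal P}\int\mathbb E_{P,u}(\hat\theta-\theta_0)^2\,\nu_0(du).
$$

The infimum is over all estimators, which may use $u$, $\Lambda$ and the full covariate vectors.

**Theorem 2. (The Role of Dimension)** *Let Assumptions 1–3 hold.*

*(i) If $d=o(\log n)$, then $R_n=n^{-2(\gamma_0-1)/\gamma_0+o(1)}$.*

*(ii) If $d\ge\delta\log n$, then $R_n\le Cn^{-2(\gamma_0-1)/\gamma_0-c}$, with $c,C>0$ depending only on $(\delta,\Lambda)$.*

*(iii) The bounds (2) hold for all $d\ge2$ and $n\ge n_0$, with $c,C,n_0>0$ depending only on $\Lambda$. Hence $R_n=n^{-1+o(1)}$ if and only if $d/\log n\to\infty$, and $R_n=O(1/n)$ if and only if $\liminf\log d/\log n>0$.*

The lower bounds remain valid with any other law in place of $\nu_0$. For a single fixed direction, the proof of (i) gives the minimax risk $n^{-2(\gamma_0-1)/\gamma_0+o(1)}$ in every dimension. This is the worst-case rate referred to above. Taking $d$ of order $\rho^{-2}\log n$ in (iii) shows that the loss $1/\log(1/\rho)$ in Theorem 1(i) has the correct order as $\rho\to0$.

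Now let $\Pi_K$ be the polynomials of degree at most $K$, and put

$$
\mathsf V_K=\max_{0\ne p\in\Pi_K}\frac{(\mathbb E\,p(\xi))^2}{\mathbb E[\Lambda(\xi)p(\xi)^2]} .
$$

Equivalently, $\mathsf V_K$ is the $(0,0)$ entry of the inverse of the matrix $(\mathbb E[\Lambda H_jH_k])_{0\le j,k\le K}$.

**Theorem 3. (Efficiency Bound)** *Let Assumptions 1 and 2 hold, and let $d=n^{a+o(1)}$, where $a>0$ and $1/a$ is not an integer. Then*

$$
nR_n\to\mathsf V_{\lfloor1/a\rfloor}<\infty .
$$

No tail condition is needed. At $\mu=0$ and unit conditional variance, the bound of Hahn (1998) is $\mathbb E[1/e(X)]$. By the Cauchy–Schwarz inequality it is at least $\mathsf V_K$ for every $K$, and under Assumption 3 it is infinite.

### 2.4 Non-Gaussian Covariates

Normality can be moved from the covariates to a perturbation of the coefficients. The covariates then need only point in sufficiently different directions.

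**Theorem 4. (General Covariates)** *Let $\mathbb E[Y^2|X]\le1$. Suppose $X\ne0$ almost surely and, for an independent copy $\tilde X$,*

$$
\mathbb P\big[|X'\tilde X|>\rho|X||\tilde X|\big]\le1/n .
$$

*Let $e(X)=\Lambda(X'\beta)$ with $\Lambda\ge b>0$ on $[0,\infty)$. The vector $\beta\sim N(\beta_0,\sigma^2I_d)$ is drawn once, independently of all $(X_i,Y_i)$. Use $T_i=X_i'\beta/(\sigma|X_i|)$ as the argument of $g$ in (1), and put $m(X)=X'\beta_0/(\sigma|X|)$. In each case below there is a function $g$, depending only on $(n,\rho)$, whose mean squared error averaged over $\beta$ has the stated bound.*

*(i) If $\mathbb P[m(X)<-t]\le Le^{-t^2/L}$ for all $t\ge0$, the bound is $Cn^{-c}$.*

*(ii) If $|m(X)|\le L$ and $\rho<1/3$, the bound is $Cn^{-1+C_0/\log(1/(3\rho))}$.*

*Here $c,C>0$ depend only on $(\rho,L,b)$, and $C_0$ is universal.*

The estimator uses $\Lambda$, $\beta$ and $\sigma$, but not $\beta_0$, which may be aligned with the outcome. For example, let $X$ be uniform on $\{-1,1\}^d$ and $\sigma=\sigma_0/\sqrt d$ with $\sigma_0>0$ fixed. By Hoeffding's inequality, the angle condition holds once $d\ge2\rho^{-2}\log(2n)$. Part (i) then applies when $\beta_0$ is bounded in $\ell_2$, and part (ii) when it is bounded in $\ell_1$ and $\rho<1/3$.

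## 3 Robust Inference

### 3.1 Bias Correction

We return to Assumptions 1 and 2. The estimator in Theorem 1(i) is a global version of the correction of Ma and Wang: it fits a polynomial in the index to the retained units and averages the fit over the whole population.

Let $\chi(t)=\min\{\max\{t,0\},1\}$. For $K\ge1$, let $p_K\in\Pi_K$ solve the linear equations

$$
\mathbb E[\chi(\xi)p_K(\xi)q(\xi)]=\mathbb E[q(\xi)]\quad\text{for all }q\in\Pi_K, \tag{4}
$$

and set $g_K=\chi p_K$.

**Lemma 3. (Polynomial Weights)** *There is a universal constant $A>1$ such that*

$$
1\le\|g_K\|^2\le A^K,\qquad\|p_K\|\le A^K,\qquad Q_\rho(g_K-1)\le\rho^{K+1}A^K .
$$

### 3.2 Confidence Intervals with Estimated Weights

**Algorithm 1. (Robust Inference)**

**Step 1.** From an independent sample, obtain a unit vector $\hat u$ and a function $\hat e$ with values in $[0,1]$. If the weights are known, use $u$ and $e$.

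**Step 2.** Choose $\rho$, set $K=\lceil2\log n/\log(1/\rho)\rceil$, and compute

$$
Z_i=\frac{D_iY_i\,g_K(\hat u'X_i)}{\max\{\hat e(X_i),b\}},\qquad\hat\theta^{\mathsf{bc}}_n=\frac1n\sum_{i=1}^nZ_i,\qquad S_n^2=\frac1n\sum_{i=1}^n(Z_i-\hat\theta_n^{\mathsf{bc}})^2 .
$$

**Step 3.** Report $\hat\theta_n^{\mathsf{bc}}\pm\Phi^{-1}(1-\alpha/2)S_n/\sqrt n$. ∥

Measure the first-step error by

$$
\hat\delta=|\hat u-u|+\big(\mathbb E_X[(\hat e(X)-e(X))^2\mathbf 1\{u'X\ge0\}]\big)^{1/2},\qquad\delta_n^2=\mathbb E[\hat\delta^2].
$$

**Theorem 5. (Validity of Robust Inference)** *Let Assumptions 1 and 2 hold, with $\mathbb E[|Y|^3|X]\le L$ and $\mathbb V[Y|X]\ge1/L$. For every such outcome law there is a set $U$ of at most $n^2$ unit vectors with the following property. If $|u'v|\le\rho$ for all $v\in U$, then*

$$
\mathbb E(\hat\theta_n^{\mathsf{bc}}-\theta_0)^2\le C^K(n^{-1}+\delta_n^2),\qquad\mathbb E S_n^2\le C^K,
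$$

$$
\sup_t\Big|\mathbb P\big[\sqrt n(\hat\theta_n^{\mathsf{bc}}-\theta_0)\le tS_n\big]-\Phi(t)\Big|\le C^K\big(n^{-1/2}+\sqrt n\,\delta_n\big),
$$

*where $C$ depends only on $(b,L)$.*

Suppose $d/\log n\to\infty$ and take $\rho=(\log n/d)^{1/4}$. Then $C^K=n^{o(1)}$, and the excluded fraction of directions vanishes faster than any power of $n$. With known weights, the expected length and the coverage error are both at most $n^{-1/2+o(1)}$. The tail index is not used.

**Remark 2. (First Step)** Suppose $\Lambda$ is known, nonconstant, and Lipschitz on $[0,\infty)$. We have $\mathbb E[DX]=u\,\mathbb E[\xi\Lambda(\xi)]$ (Brillinger 1982). Let $\hat u$ be the normalized average of $D_iX_i$ over $N$ observations, and let $\hat e(x)=\Lambda(\max\{\hat u'x,0\})$. Then $\delta_n^2=O(d/N)$. If also $d=n^{o(1)}$, the interval above remains asymptotically valid with $N=n^{1+\epsilon}$, for any $\epsilon>0$. ∥

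## 4 Illustration

Let $D=\mathbf 1\{u'X\ge0\}$. If $u$ is the first coordinate vector, the outcomes $Y=\operatorname{sgn}(X_1)$ and $Y=1$ generate the same data, although their means are $0$ and $1$. The parameter is therefore not identified.

For $Y=\operatorname{sgn}(X_1)$ and general $u$, the treated mean has bias $(2/\pi)\arcsin u_1$. If $u$ is uniform on a small fixed cap around the first axis, this bias stays close to one. Nevertheless, when $d\gtrsim\log n$, Theorem 1(ii) gives one estimator that converges at a polynomial rate for this outcome and for every other in $\mathcal P$.

If $u$ is uniform on the sphere and $d\asymp(\log n)^2$, the treated mean has bias of order $1/\log n$. The optimal error is $n^{-1/2+o(1)}$.

For polynomial $d$, the efficiency bound follows by inverting the leading blocks of the half-line Gram matrix of $(1,t,t^2-1)$. With $\phi_0=\phi(0)$, its rows are $(\tfrac12,\phi_0,0)$, $(\phi_0,\tfrac12,\phi_0)$ and $(0,\phi_0,1)$.

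| $d=n^a$ | $a>1$ | $1/2<a<1$ | $1/3<a<1/2$ |
|---|---|---|---|
| $\lim nR_n$ | $2$ | $2\pi/(\pi-2)\approx5.50$ | $2(\pi-1)/(\pi-3)\approx30.25$ |

The constants grow quickly, so high-degree corrections will need large samples.

## 5 Conclusion

In the Gaussian single-index model, the slow worst-case rate of IPW requires an outcome that is aligned with the probability weights. Once there are more than logarithmically many covariates, such alignment is exceptional. For most directions, the bias from fixed trimming can then be removed at a nearly parametric rate, with no smoothness assumption and no overlap in the trimmed region. We have not determined the exact exponent when $d\asymp\log n$, or the exact efficiency bound when the direction is estimated.

---

# Supplementary Material

## S.1 Preliminaries

Put $\kappa=\gamma_0-1$ and $\tau=\sqrt{1-\rho}$, and let $\phi_\tau$ be the $N(0,\tau^2)$ density. Expectations of functions of one variable are taken at $\xi$. We use the following standard facts; see Janson (1997) for the first two.

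**Mehler's formula.** If $\xi,\tilde\xi$ are jointly standard normal with correlation $c$, then $\mathbb E[f(\xi)g(\tilde\xi)]=\sum_kc^k\hat f_k\hat g_k$. Also $(f*\phi_\tau)(\sqrt\rho\,t)=\sum_k\rho^{k/2}\hat f_kH_k(t)$, so

$$
Q_\rho(f)=\mathbb E\big[(f*\phi_\tau)(\sqrt\rho\,\xi)^2\big]. \tag{5}
$$

**Hypercontractivity.** A polynomial $W$ of degree at most $k$ in independent standard normals satisfies $(\mathbb E|W|^m)^{1/m}\le(m-1)^{k/2}(\mathbb EW^2)^{1/2}$ for $m\ge2$. Also $\|\sum_k3^{-k/2}\hat f_kH_k\|_4\le\|f\|$.

**Spherical caps.** Under $\nu_0$, $1-(u'v)^2$ has law $\mathrm{Beta}((d-1)/2,1/2)$. This is stochastically larger than $\mathrm{Beta}((d-1)/2,1)$, which gives (3). For $\eta\le1$, the sphere is covered by at most $(3/\eta)^d$ caps of Euclidean radius $\eta$.

Finally, Assumption 3 implies that for each $\kappa'\in(\kappa,1)$,

$$
\Lambda(t)\le C e^{-t^2/(2\kappa')}\qquad(t\le0). \tag{6}
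$$

## S.2 Proofs of Lemmas 1–3

**Lemma 1.** Let $I=\int\mathsf B_r^2\,d\nu$. Then $I=\mathbb E[\mu(X)\int\mathsf B_r(u)r(u'X)\nu(du)]$. Since $|\mu|\le1$, Cauchy–Schwarz and Mehler's formula give

$$
I^2\le\iint\mathsf B_r(u)\mathsf B_r(v)\sum_k\hat r_k^2(u'v)^k\,\nu(du)\nu(dv).
$$

The sum is bounded in absolute value by $Q_\rho(r)+\|r\|^2\mathbf 1\{|u'v|>\rho\}$. Using $2|\mathsf B_r(u)\mathsf B_r(v)|\le\mathsf B_r(u)^2+\mathsf B_r(v)^2$, we get $I^2\le I\,(Q_\rho(r)+\|r\|^2/M)$. This proves (i).

For (ii), select directions that violate the bound one at a time, keeping all pairwise inner products at most $\rho$ in absolute value. If $M$ could be selected, the uniform law on them would contradict (i). So the selection stops at a set $U$ with fewer than $M$ elements, and every violating $u$ has $|u'v|>\rho$ for some $v\in U$. ∎

**Lemma 2.** The variance is at most $n^{-1}\mathbb E[g^2/\Lambda]$. The bias is $\mathsf B_{r_1}(u)+\mathsf B_{r_2}(u)$, and $|\mathsf B_{r_1}(u)|\le\|r_1\|_1$. Apply Lemma 1 to $r_2$ with $M=n$. ∎

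**Lemma 3.** Let $p\in\Pi_K$ and $I=[1,1+\sqrt K]$. Expand $p$ in Legendre polynomials on $I$, and recall that the $j$th Legendre polynomial is bounded at $s\in\mathbb R$ by $\max\{1,2|s|\}^j$. Cauchy–Schwarz gives

$$
p(t)^2\le(K+1)^2\big(6+4|t|/\sqrt K\big)^{2K}\int_Ip(s)^2ds .
$$

We have $\mathbb E|\xi|^{2K}\le(2K)^K$, and $\chi\phi\ge\phi(0)e^{-2K}$ on $I$. Hence $\|p\|^2\le A^K\mathbb E[\chi p^2]$ for a universal $A$. In particular, (4) has a unique solution.

Taking $q=p_K$ in (4) gives

$$
\mathbb E[\chi p_K^2]=\mathbb E p_K\le\|p_K\|\le(A^K\mathbb E[\chi p_K^2])^{1/2}.
$$

Thus $\|g_K\|^2\le\mathbb E[\chi p_K^2]\le A^K$ and $\|p_K\|\le A^K$. By (4), $g_K-1$ is orthogonal to $\Pi_K$. This gives $\|g_K\|^2=1+\|g_K-1\|^2$ and the bound on $Q_\rho$. ∎

## S.3 Proof of Theorem 1

**Part (i).** Take $g=g_K$ with $K=\lceil\log n/\log(1/\rho)\rceil$, and $r_1=0$. Lemmas 2 and 3 bound the risk by $5A^K/(bn)$.

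For part (ii) it suffices to consider large $n$, since $g=0$ has risk at most one.

**Part (ii), $\gamma_0=1$.** Set

$$
J=\Big\lfloor\frac{\log n}{2\log64}\Big\rfloor,\qquad h=\frac{\tau}{8\sqrt J},\qquad\Delta f(t)=f(t)-f(t-h).
$$

Define

$$
f(t)=\mathbf 1\{t<0\}\sum_{j\ge0}\binom{J+j-1}{j}\mathbf 1\{t-jh\ge-Jh\}.
$$

Only terms with $j<J$ contribute, so $0\le f\le4^J$. The binomial coefficients are those of $(1-z)^{-J}$, and $\Delta^Jf(t)$ involves only arguments at most $t$. Therefore $\Delta^Jf(t)=\mathbf 1\{t\ge-Jh\}$ for $t<0$. It follows that

$$
g=\mathbf 1\{\,\cdot\ge-Jh\}-\Delta^Jf \tag{7}
$$

vanishes on $(-\infty,0)$.

Write $g-1=r_1+r_2$ with $r_1=-\mathbf 1\{\,\cdot<-Jh\}$ and $r_2=-\Delta^Jf$. Then $|r_2|\le8^J\le n^{1/4}$ and $\|r_1\|_1\le e^{-\tau^2J/128}$. Moving the differences onto the Gaussian kernel,

$$
\sup|r_2*\phi_\tau|\le4^Jh^J\int|\phi_\tau^{(J)}|\le(4h/\tau)^J\sqrt{J!}\le2^{-J}. \tag{8}
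$$

By (5), $Q_\rho(r_2)\le4^{-J}$. Every term in Lemma 2 is therefore $O(n^{-c})$.

**Part (ii), $1<\gamma_0<2$.** Put $\lambda=(1-\kappa)/(2\kappa)>0$ and $t_n=(2\kappa\log n/\gamma_0)^{1/2}$. Then

$$
e^{-t_n^2}=n^{-1}e^{\lambda t_n^2}=n^{-2\kappa/\gamma_0},\qquad\frac{\phi(t)}{\Lambda(t)}\le n^{o(1)}e^{\lambda t^2}\ \text{ on }[-2t_n,0], \tag{9}
$$

where the inequality follows from Assumption 3.

*Step 1: the weights.* Fix a constant $\alpha>0$ so small that $\Omega=\pi t_n/(2\alpha)$ satisfies $\tau^2\Omega^2\ge\log n$. Put $h=\alpha/t_n$, and let

$$
E=\{|z|=e^{-\lambda\alpha}\}\cup\{e^{\alpha+i\psi}:|\psi|\le\pi/2\}.
$$

The complement of $E\cup\{1\}$ in the Riemann sphere has two components, containing $0$ and $\infty$ respectively. By Runge's theorem, every function holomorphic near $E\cup\{1\}$ is a uniform limit there of Laurent polynomials. So there is a Laurent polynomial $G$ with $G(1)=1$ and $|G|\le1/2$ on $E$. Since $E$ is symmetric under conjugation, we may take its coefficients real.

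Let the exponents of $G$ lie in $[-q,q]$ with $q\ge1$, and let $M_0\ge1$ bound $|G|$ on $|z|=e^\alpha$. None of these depends on $n$. For a small constant $\epsilon>0$, put $J=\lfloor\epsilon\log n\rfloor$ and $G(z)^J=\sum_jc_jz^j$. Define

$$
g(t)=\sum_jc_j\mathbf 1\{y\ge jh\},\qquad y=t+t_n .
$$

With $y_0=qJh$, we have $g=0$ for $y<-y_0$ and $g=1$ for $y\ge y_0$. Also $y_0^2=O(\epsilon^2\log n)$, so $y_0\le t_n$ for small $\epsilon$.

*Step 2: the variance.* As a function of $y$, $ge^{-\lambda t_ny}$ has Fourier transform $G(e^{-\lambda\alpha+i\omega h})^J/(\lambda t_n-i\omega)$. Plancherel's identity gives $\int g^2e^{-2\lambda t_ny}dy\le4^{-J}$ for large $n$. Split the integral defining $\mathbb E[g^2/\Lambda]$ into $\{t>0\}$, $\{y>y_0,\,t\le0\}$ and $\{|y|\le y_0\}$. Using (9) and $(t_n-y_0)^2\le t_n^2-q\alpha J$,

$$
\mathbb E\frac{g^2}{\Lambda}\le\frac1b+n^{o(1)}e^{\lambda t_n^2}\Big(e^{-\lambda q\alpha J}+e^{\lambda y_0^2}4^{-J}\Big).
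$$

For small $\epsilon$ the bracket is $O(n^{-c})$, because $y_0^2$ is quadratic in $\epsilon$ and $J$ is linear.

*Step 3: the bias.* The function $\zeta(y)=(1-g)e^{t_ny}$ has Fourier transform $G(e^{\alpha+i\omega h})^J/(t_n+i\omega)$. Split it as $\zeta_1+\zeta_2$, with frequencies $|\omega|\le\Omega$ and $|\omega|>\Omega$ respectively. Since $\Omega h=\pi/2$,

$$
\int\zeta_1^2\,dy\le4^{-J},\qquad\int\zeta_2^2\,dy\le M_0^{2J}.
$$

Set $r_k(t)=-\zeta_k(y)e^{-t_ny}$ for $k=1,2$, so that $g-1=r_1+r_2$. From $\phi(t)=\phi(t_n)e^{t_ny-y^2/2}$ we obtain

$$
\|r_1\|_1=\phi(t_n)\int|\zeta_1|e^{-y^2/2}dy\le Cn^{-\kappa/\gamma_0}2^{-J},
$$

$$
\|r_2\|^2=\phi(t_n)\int\zeta_2^2e^{-t_ny-y^2/2}dy\le M_0^{2J}.
$$

Completing the square gives

$$
(r_2*\phi_\tau)(t)=-e^{-t_ny+\tau^2t_n^2/2}\,(\zeta_2*\phi_\tau)(y-\tau^2t_n).
$$

By Fourier inversion and Cauchy–Schwarz,

$$
\sup|\zeta_2*\phi_\tau|^2\le CM_0^{2J}e^{-\tau^2\Omega^2}\le CM_0^{2J}/n.
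$$

At $y=\sqrt\rho\,\xi+t_n$ we have $\mathbb Ee^{-2t_ny+\tau^2t_n^2}=e^{-\tau^2t_n^2}\le1$. Thus (5) yields $Q_\rho(r_2)\le CM_0^{2J}/n$.

Lemma 2 now bounds the risk by $Cn^{-2\kappa/\gamma_0}(n^{-c}+4^{-J})+CM_0^{2J}/n$. Since $2\kappa/\gamma_0<1$, the claim follows for $\epsilon$ small enough. ∎

## S.4 An Auxiliary Lower Bound

**Lemma 4.** *Let Assumptions 1 and 2 hold. For all $K\ge0$, $0\ne p\in\Pi_K$, $m\ge2$ and $\eta\in(0,1)$,*

$$
\sqrt{R_n}\ge|\mathbb Ep|\left\{\frac{n\,\mathbb E[\Lambda p^2]}{1-\eta^2}+\frac{n^{6/m}m^{K+1}}{\eta^2}\binom{d+K}{K}\|p\|^2\right\}^{-1/2}-\frac3n .
$$

*Proof.* We construct one prior on $\mathcal P$, not depending on $u$, whose Bayes risk obeys the bound for every $u$.

Let $\Psi(x)$ be an orthonormal basis, under $N(0,I_d)$, of the polynomials of degree at most $K$ in $d$ variables. Take its first element to be $1$. Its length is $M=\binom{d+K}K$. Let

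$$
W(x)=\vartheta'\Psi(x),\qquad\vartheta\sim N(0,s^2I_M),\qquad s^{-2}=\eta^{-2}n^{6/m}m^{K+1}M .
$$

Then $W(X)$ is a polynomial of degree at most $K+1$ in the Gaussian vector $(\vartheta,X)$, with second moment $s^2M$. Hypercontractivity gives

$$
\mathbb E|W(X)/\eta|^m\le n^{-3}. \tag{10}
$$

Let $\mu$ be $W$ clipped to $[-\eta,\eta]$, and let $Y=\mu(X)+\sqrt{1-\eta^2}\,\xi$ with independent noise. This law belongs to $\mathcal P$.

Compare it with the model $Y^*=W(X)+\sqrt{1-\eta^2}\,\xi$, whose target is $\vartheta_1$. That model is a Gaussian linear regression, with posterior precision

$$
\Gamma=s^{-2}I_M+(1-\eta^2)^{-1}\sum_iD_i\Psi(X_i)\Psi(X_i)' .
$$

Write $p(u'x)=w'\Psi(x)$, so that $w_1=\mathbb Ep$ and $|w|=\|p\|$. The posterior variance of $\vartheta_1$ is $(\Gamma^{-1})_{11}\ge w_1^2/(w'\Gamma w)$. By Jensen's inequality, the Bayes risk in the starred model is at least

$$
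\frac{(\mathbb Ep)^2}{s^{-2}\|p\|^2+n\,\mathbb E[\Lambda p^2]/(1-\eta^2)} .
$$

Now take any estimator, which we may assume lies in $[-1,1]$, and apply it to both samples. By (10), the samples differ with probability at most $n^{-2}$. The two estimates therefore differ by at most $2/n$ in $L^2$. Also

$$
\mathbb E(\theta_0-\vartheta_1)^2\le\mathbb E\big[W(X)^2\mathbf 1\{|W(X)|>\eta\}\big]\le n^{-3}.
$$

The triangle inequality completes the proof. ∎

## S.5 Proof of Theorem 2

**Part (i).** For the upper bound, use $g=0$ if $\gamma_0=1$. Otherwise use $g=\mathbf 1\{\,\cdot\ge-t_n\}$. Its bias is at most $\Phi(-t_n)$ in absolute value for every $u$, and (9) bounds its variance.

For the lower bound, fix $\kappa'\in(\kappa,1)$ and $\epsilon>0$, and let $x=(2\kappa'\log n/(1+\kappa'))^{1/2}$. By (6),

$$
\mathbb E[\Lambda(\xi)\mathbf 1\{\xi\le-x\}]\le Ce^{-x^2/(2\kappa')}\Phi(-x)=o(1/n).
$$

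Choose a constant $\eta\le1$ with $\epsilon^2x^2/(2\eta^2)\ge2\log n$. Some cap $\{u:|u-v|\le\eta\}$ has measure at least $(\eta/3)^d=n^{-o(1)}$.

Let $F=\{v'X<-(1+\epsilon)x\}$. On $F$, either $u'X\le-x$ or $(u-v)'X>\epsilon x$. For $u$ in the cap, the second event has probability at most $n^{-2}$. Hence, with probability $1-o(1)$ uniformly over the cap, no treated unit lies in $F$.

On that event the outcomes $Y=\mathbf 1_F$ and $Y=-\mathbf 1_F$ give identical data. Their means are $\pm\mathbb P[F]$, so the average of their two risks is at least $(1-o(1))\mathbb P[F]^2$. Integrating over the cap gives

$$
R_n\ge n^{-2(1+\epsilon)^2\kappa'/(1+\kappa')-o(1)} .
$$

Let $\epsilon\downarrow0$ and $\kappa'\downarrow\kappa$.

**Part (ii).** By (3), $\nu_0$ is $(\rho,n)$-spread when $1-\rho^2=e^{-4/\delta}$. Apply Theorem 1(ii).

**Part (iii), upper bound.** If $d<16\log n$, then $K_n\ge\log n/\log18$, and $R_n\le1$ suffices. Otherwise take $\rho^2=2\log n/(d-1)$. By (3), $\nu_0$ is $(\rho,n)$-spread, and $\log(1/\rho)\ge c\log(2+d/\log n)$. Apply Theorem 1(i).

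**Part (iii), lower bound.** Let $K=\lfloor c_1K_n\rfloor$ for a small constant $c_1\in(0,1)$, and put $x=K/8$. Let $p$ be the orthogonal projection of $f(t)=e^{-\sqrt x\,t}$ on $\Pi_K$. Since $\hat f_k^2=e^xx^k/k!$,

$$
(\mathbb Ep)^2=e^x,\qquad\|p\|^2\le e^{2x},\qquad\|f-p\|^2\le e^x8^{-K}e^{8x}\le1 .
$$

Fix $\kappa'\in(\kappa,1)$. By (6) and a Gaussian integral, $\mathbb E[\Lambda f^2]\le Ce^{2x\kappa'/(1+\kappa')}$. The same bound, with a larger $C$, therefore holds for $\mathbb E[\Lambda p^2]$.

Write $z=d/\log n$ and $\ell=\log(2+z)$. The bound $\log\binom{d+K}K\le K\log(e(1+d/K))$ is increasing in $K$. Since $K\le c_1\log n/\ell$ and $1+z\ell/c_1\le(2+z)^2/c_1$,

$$
\log\binom{d+K}K\le c_1\Big(2+\frac{\log(e/c_1)}{\log2}\Big)\log n .
$$

For small $c_1$, it follows that $24^Ke^{2x}\binom{d+K}K\le n^{3/4}$ for every $d$. Lemma 4 with $m=24$ and $\eta^2=1/2$ gives

$$
\sqrt{R_n}\ge\frac c{\sqrt n}\exp\Big\{\frac{K(1-\kappa')}{16(1+\kappa')}\Big\}-\frac3n .
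$$

This proves (2). The two equivalences restate $K_n=o(\log n)$ and $K_n=O(1)$. ∎

## S.6 Proof of Theorem 3

Let $K=\lfloor1/a\rfloor$, so that $aK<1<a(K+1)$.

**Lower bound.** In Lemma 4, take $p$ attaining $\mathsf V_K$, and take $m$ so large that $6/m+aK<1$. The second term in braces is then $o(n)$. Thus $\liminf nR_n\ge(1-\eta^2)\mathsf V_K$ for every $\eta\in(0,1)$.

**Upper bound.** We balance polynomials separately on each sphere $|X|=w$. Write $T=u'X$, and let $\mathbb E_w$ denote expectation given $|X|=w$. Let $p_w\in\Pi_K$ solve

$$
\mathbb E_w[\Lambda(T)p_w(T)q(T)]=\mathbb E_w[q(T)]\quad\text{for all }q\in\Pi_K .
$$

Then

$$
\mathsf V(w):=\mathbb E_w[\Lambda(T)p_w(T)^2]=\max_{0\ne q\in\Pi_K}\frac{(\mathbb E_wq(T))^2}{\mathbb E_w[\Lambda(T)q(T)^2]} .
$$

Use the estimator $n^{-1}\sum_iD_iY_i\,p_{|X_i|}(T_i)$. Its variance is at most $\mathbb E\mathsf V(|X|)/n$.

The variable $S=\sqrt d\,T/|X|$ is independent of $|X|$ and converges in law, with all moments, to $\xi$. Since $\Lambda\ge b\mathbf 1\{\,\cdot\ge0\}$ and $\Pi_K$ is invariant under dilation,

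$$
\mathsf V(w)\le\frac1b\max_{0\ne q\in\Pi_K}\frac{\mathbb E[q(S)^2]}{\mathbb E[q(S)^2\mathbf 1\{S\ge0\}]}=O(1)
$$

uniformly in $w$. If $w/\sqrt d\to1$, the Gram matrix defining $\mathsf V(w)$ converges to the positive definite one defining $\mathsf V_K$, because $\Lambda$ is bounded and almost everywhere continuous. As $|X|/\sqrt d\to1$ in probability, $\mathbb E\mathsf V(|X|)\to\mathsf V_K$.

For the bias, let $\omega$ be uniform on the unit sphere. The Funk–Hecke formula gives, for square-integrable $f(\omega)$ and $r(u'\omega)$,

$$
\int\big(\mathbb E_\omega[f(\omega)r(u'\omega)]\big)^2\nu_0(du)=\sum_k\frac{\mathbb E[f_{(k)}^2]\,\mathbb E[r_{(k)}^2]}{N_k}.
$$

Here the subscript $(k)$ denotes the spherical harmonic component of degree $k$, and $N_k$ is the dimension of that space. The sequence $N_k$ is nondecreasing, and $N_{K+1}\sim d^{K+1}/(K+1)!$.

Take $f(\omega)=\mu(w\omega)$ and $r(s)=\Lambda(ws)p_w(ws)-1$. By construction $r_{(k)}=0$ for $k\le K$, and $\mathbb E_\omega[r(u'\omega)^2]\le\mathsf V(w)$. Jensen's inequality over $w$ bounds the average squared bias by $\mathbb E\mathsf V(|X|)/N_{K+1}=o(1/n)$. ∎

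## S.7 Proof of Theorem 4

Both choices of $g$ below vanish on $(-\infty,0)$. Put $r=g-1$ and $r^m=r(m+\cdot)$. For fixed covariates $x,\tilde x$, the two normalized indices are jointly normal as functions of $\beta$. They have means $m(x),m(\tilde x)$, unit variances, and correlation $x'\tilde x/(|x||\tilde x|)$.

Write the squared bias as an expectation over $(X,\tilde X)$ and average over $\beta$ first. By Mehler's formula and $|\mu|\le1$, the integrand is at most $\{Q_\rho(r^{m(X)})+Q_\rho(r^{m(\tilde X)})\}/2$ when the correlation is at most $\rho$ in absolute value. It is always at most $\sup_m\|r^m\|^2$, the supremum being over the range of $m(X)$. Adding the variance, the average risk is at most

$$
\mathbb E\,Q_\rho(r^{m(X)})+\frac C{bn}\Big(1+\sup_m\|r^m\|^2\Big). \tag{11}
$$

**Part (i).** Use (7). The second term of (11) is $O(n^{-1/2})$. By (5), (8) and Jensen's inequality, the first is at most

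$$
2\cdot4^{-J}+2\,\mathbb P[m(X)+\xi<-Jh].
$$

This is $O(n^{-c})$, because $(Jh)^2=\tau^2J/64\asymp\log n$.

**Part (ii).** Use $g_K$ with $K=\lceil\log n/\log(1/(3\rho))\rceil$. A change of measure and Cauchy–Schwarz give $\mathbb E[F(\xi+s)^2]\le e^{s^2/2}\|F\|_4^2$ for any $F$ and $s$. Taking $F=r$, Lemma 3 and hypercontractivity yield

$$
\|r^m\|^2\le e^{L^2/2}(1+3^{K/2}A^K)^2 .
$$

Next take $F(t)=(r*\phi_\tau)(\sqrt\rho\,t)$. By (5) and hypercontractivity,

$$
Q_\rho(r^m)=\mathbb E\big[F(\xi+m/\sqrt\rho)^2\big]\le e^{L^2/(2\rho)}Q_{3\rho}(r)\le e^{L^2/(2\rho)}A^K/n .
$$

Substitute these bounds in (11). ∎

## S.8 Proof of Theorem 5

Write $g=g_K$, $T=u'X$ and $\hat T=\hat u'X$. Lemma 1(ii) with $M=n^2$, together with Lemma 3, supplies a set $U$ such that $\mathsf B_{g-1}(u)^2\le2A^K/n^2$ for the directions in the theorem. Fix such a direction and condition on the first step.

Since $1-c^k\le k(1-c)$ for $c\in[-1,1]$, Mehler's formula gives

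$$
\mathbb E\big(g(\hat T)-g(T)\big)^2\le|\hat u-u|^2\sum_kk\hat g_k^2=|\hat u-u|^2\|g'\|^2 . \tag{12}
$$

Moreover, $\|g'\|\le(1+\sqrt K)\|p_K\|\le C^K$. Where $g(T)\ne0$ we have $T\ge0$ and $e\ge b$, so $|e-\max\{\hat e,b\}|\le|e-\hat e|$ there. It follows that

$$
|\mathbb EZ-\theta_0|\le|\mathsf B_{g-1}(u)|+\frac{\mathbb E|g(\hat T)-g(T)|+\mathbb E\big[|g(T)||\hat e-e|\big]}b\le C^K\Big(\frac1n+\hat\delta\Big). \tag{13}
$$

Also $\mathbb EZ^2\le A^K/b^2$. These two bounds prove the first two claims.

For the last claim, we may assume $\|g'\|\hat\delta\le\sqrt b/2$, since otherwise the conditional bound $C^K(n^{-1/2}+\sqrt n\,\hat\delta)$ exceeds one for large $C$. We have $\mathbb E[e\,g(T)^2]\ge b\|g\|^2\ge b$, so (12) gives

$$
s^2:=\mathbb V[Z]\ge L^{-1}\mathbb E[e\,g(\hat T)^2]\ge\frac b{4L}.
$$

Hypercontractivity gives $\mathbb E|Z|^3\le Lb^{-3}\|p_K\|_3^3\le C^K$. Therefore

$$
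\varrho:=\frac{\mathbb E|Z-\mathbb EZ|^3}{s^3\sqrt n}\le\frac{C^K}{\sqrt n}.
$$

By Bentkus and Götze (1996), the Kolmogorov distance between the law of $\sqrt n(\hat\theta_n^{\mathsf{bc}}-\mathbb EZ)/S_n$ and $\Phi$ is at most a universal multiple of $\varrho$.

It remains to replace $\mathbb EZ$ by $\theta_0$. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum_iV_i|^{3/2}\le2\sum_i\mathbb E|V_i|^{3/2}$ for independent centered $V_i$. Apply it to $V_i=(Z_i-\mathbb EZ)^2-s^2$, and apply Chebyshev's inequality to $\hat\theta_n^{\mathsf{bc}}$. This gives $\mathbb P[S_n<s/2]\le C\varrho+4/n$. Outside that event, (13) shows that the replacement shifts the statistic by at most $C^K(n^{-1/2}+\sqrt n\,\hat\delta)$. Since $\Phi$ is Lipschitz, averaging over the first step completes the proof. ∎
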